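# Sharp Approximation Errors for Kernel Pairwise Learning with General Reducing Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximation error of pairwise learning with the hinge loss in a Reproducing Kernel Hilbert Space (RKHS) is studied when each of $k$ classes can be separated from the others with margin $\gamma$. For every reducing function $r$ with values $\pm1$, the norm needed by the best pairwise kernel in the worst case is determined. It is polynomial in $1/\gamma$ if $r$ has rank one. Otherwise it is $\exp(\Theta(\mathcal F(r)\log^2(1/\gamma)))$ as $\gamma\to0$, where $\mathcal F(r)$ is an explicit combinatorial quantity and the implied constants are absolute. For $k\ge3$, the coefficient of $\log^2(1/\gamma)$ is of order $k$ for similarity learning and of order $k\log k$ for ranking. Under a soft margin condition, no bounded kernel guarantees a polynomial decay of the approximation error for these tasks. The best worst-case rate of online pairwise learning is then $\exp(-\Theta(\sqrt{\log T}))$ after $T$ iterations, although the underlying classification problems have polynomial rates.

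**Keywords:** Learning theory; Pairwise learning; Approximation error; Reproducing kernel Hilbert space; Reducing function

## 1 Introduction

Error bounds for kernel methods consist of a sample error and an approximation error. The latter measures how large a norm is needed to come close to the best predictor. In pointwise learning it has familiar descriptions. For the least squares loss its decay is characterized by interpolation spaces [18]. For classification with the hinge loss, a margin $\gamma$ between the classes gives a perfect predictor of norm $1/\gamma$, whatever the dimension of the input space.

In pairwise learning a predictor $f(x,x')$ is compared with $r(y,y')$, where $(x,y)$ and $(x',y')$ are two independent samples and $r$ is a *reducing function*. Two standard examples on the label set $\{1,\dots,k\}$ are the following.

1. In metric and similarity learning [5], $r(y,y')=1$ if $y=y'$, and $r(y,y')=-1$ otherwise.
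2. In ranking [6], $r(y,y')=\operatorname{sign}(y-y')$.

Lin, Lei, Zhang and Zhou [14] obtained polynomial rates for online pairwise learning with general reducing functions, assuming that the approximation error decays polynomially. For the least squares loss and $r(y,y')=y-y'$, the problem reduces to pointwise regression [20]. The authors of [14] concluded by raising the connection between pointwise and pairwise tasks, and the problem of characterizing their assumption for other tasks, in particular for metric and similarity learning.

In this paper we answer the worst-case form of this question for the hinge loss and separable classes. We assume that the classification problem is easy, and ask how well the best possible pairwise kernel can do. The answer is governed by a distance $\mathcal F(r)$ from $r$ to the sign matrices of rank one. Polynomial approximation passes from classification to pairwise learning exactly when $\mathcal F(r)=0$. In both examples above this holds for two classes and fails for three or more. When $\mathcal F(r)>0$ and $r$ has no zeros, $\mathcal F(r)$ gives the logarithm of the required norm up to absolute constants.

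The key to the proof is a finite object, a multi-affine polynomial that represents $r$ in the presence of noise, with a separate noise level for each label. We show that such a representation yields a predictor, and that one can be extracted from any successful kernel. We then compute the best possible noise levels in terms of $\mathcal F(r)$.

## 2 Main Results with Discussions

This section gives the setting, the main results and a comparison with earlier work. The proofs are in Section 3.

Let $X$ be a separable metric space, $Y=\{1,\dots,k\}$ with $k\ge2$, and $\rho$ a Borel probability measure on $X\times Y$. For a reducing function $r:Y\times Y\to\{-1,0,1\}$, the generalization error of $f:X^2\to\mathbb R$ is
$$\mathcal E(f)=\iint\big(1-r(y,y')f(x,x')\big)_+\,d\rho(x,y)\,d\rho(x',y').$$
We write $\mathcal A(f)=\mathcal E(f)-\mathcal E(f_\rho)$, where $f_\rho$ is a measurable minimizer. A *pairwise kernel* is a continuous positive semi-definite kernel $K$ on $X^2$ with $\kappa^2:=\sup K((x,x'),(x,x'))<\infty$. Its RKHS is denoted by $\mathcal H_K$, and the approximation error is
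$$\mathcal D(\lambda)=\inf_{f\in\mathcal H_K}\big\{\mathcal A(f)+\lambda\|f\|_K^2\big\},\qquad\lambda>0.$$
The assumption made in [14] is
$$\mathcal D(\lambda)=O(\lambda^\beta)\quad\text{for some }\beta\in(0,1].\tag{2.1}$$

**Algorithm 1** ([14]). *Let $V(y,a)=(1-ya)_+$, with left derivative $V'_-$ in $a$. Given independent samples $(x_t,y_t)$ from $\rho$ and step sizes $\eta_t>0$, set $f_1=f_2=0$ and*
$$f_{t+1}=f_t-\frac{\eta_t}{t-1}\sum_{j=1}^{t-1}V'_-\big(r(y_t,y_j),f_t(x_t,x_j)\big)K_{(x_t,x_j)},\qquad t\ge2.$$

If $\kappa\le1$ and $\eta_{t+1}=t^{-2/3}/12$, then [14, Theorem 2.3] gives an absolute constant $C_0$ such that
$$\mathbb E\,\mathcal A(f_T)\le C_0\big\{\mathcal D\big((T-1)^{-1/3}\big)+(T-1)^{-1/3}\log(eT)\big\}.\tag{2.2}$$

Our assumption concerns only the pointwise problem. Let $G$ be a continuous positive semi-definite kernel on $X$ with $G(x,x)\le1$.

**Assumption 2.1.** *There are $g_1,\dots,g_k$ in the unit ball of $\mathcal H_G$ such that, for almost every $(x,y)$, we have $g_y(x)>0$ and $g_l(x)<0$ for all $l\ne y$.*

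Under this assumption we say that $\rho$ has *margin $\gamma$* if $\min_l|g_l(x)|\ge\gamma$ almost surely. We say that it has *margin exponent $\alpha>0$* if, for some $c_\alpha$,
$$\rho\big\{\min\nolimits_l|g_l(x)|<t\big\}\le c_\alpha t^\alpha,\qquad\forall t>0.$$
In the second case the predictors $g_l/t$ show that each one-versus-rest problem has hinge approximation error $O(\lambda^{\alpha/(\alpha+2)})$. In both cases the label is a function of the input, so
$$\mathcal A(f)=\mathbb E\big[\mathbf 1_{r(y,y')\ne0}\,(1-r(y,y')f(x,x'))_+\big].\tag{2.3}$$

We regard $r$ as a matrix. Its rows $i$ and columns $j$ form the two sides of a vertex set $\mathcal V$ of size $2k$.

**Definition 2.2.** *For $a\in\{\pm1\}^{\mathcal V}$, let $\Gamma_a$ be the bipartite graph that joins row $i$ to column $j$ when $a_ia_jr(i,j)<0$, and let $d_v(a)$ be the degree of $v$ in $\Gamma_a$. The logarithmic frustration of $r$ is*
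$$\mathcal F(r)=\min_a\sum_{v\in\mathcal V}\log\big(1+d_v(a)\big).$$
*We write $\mathcal F_0(r)$ for the largest value of $\mathcal F$ on square submatrices of $r$ without zeros.*

Thus $\mathcal F(r)=0$ exactly when $r$ agrees with a sign matrix of rank one on its support. If $r$ has no zeros, then $\mathcal F_0(r)=\mathcal F(r)$.

All upper bounds use the same kernel,
$$K_G\big((x,x'),(w,w')\big)=\frac1{(2-G(x,w))(2-G(x',w'))},$$
for which $\kappa\le1$. All lower bounds hold in the *linear setting*, where $X$ is the unit ball of $\ell^2(\mathbb N)$ and $G$ is the inner product. Our main result is the following.

**Theorem 2.3.** *There are absolute constants $c,C>0$ such that the following holds for every $k$ and every $r$.*

*(I) If $\rho$ has margin $\gamma\le1/2$, then some $f\in\mathcal H_{K_G}$ satisfies $\mathcal A(f)=0$ and*
$$\|f\|_{K_G}\le\exp\big\{C\mathcal F(r)\log^2(1/\gamma)+Ck\log(1/\gamma)\big\}.$$

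*(II) Suppose $\mathcal F(r)>0$, and put $b_r=c\max\{\mathcal F_0(r),1/k\}$. There are $\varepsilon_r,\gamma_r>0$, depending only on $r$, with the following property. In the linear setting, for every $0<\gamma\le\gamma_r$ and every pairwise kernel $K$, there is a finitely supported $\rho$ with margin $\gamma$ such that*
$$\mathcal A(f)\ge\varepsilon_r\quad\text{whenever}\quad\kappa\|f\|_K\le\exp\big\{b_r\log^2(1/\gamma)\big\}.$$

For each sign matrix $r$ of rank at least two, the two exponents agree up to an absolute factor as $\gamma\to0$. In this sense the *optimal norm* is $\exp(\Theta(\mathcal F(r)\log^2(1/\gamma)))$. The two examples of the introduction give the following.

**Corollary 2.4** (Similarity learning and ranking). *For $k=2$, both tasks have $\mathcal F(r)=0$. For $k\ge3$, both have $\mathcal F(r)>0$, and the optimal norm is*

*(I) $\exp(\Theta(k\log^2(1/\gamma)))$ for similarity learning;*

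*(II) $\exp(\Theta(k\log k\,\log^2(1/\gamma)))$ for ranking.*

The next theorem decides, for every $r$, whether (2.1) can be inherited from the pointwise problem.

**Theorem 2.5.** *Let $\alpha>0$.*

*(I) Let $K=K_G$, and let $\rho$ have margin exponent $\alpha$. If $\mathcal F(r)=0$, then (2.1) holds with $\beta=\alpha/(\alpha+4k)$. For every $r$ there is $c_1>0$ such that, for all small $\lambda$,*
$$\mathcal D(\lambda)\le\exp\big\{-c_1\sqrt{\log(1/\lambda)}\big\}.$$

*(II) Suppose $\mathcal F(r)>0$. In the linear setting, for every pairwise kernel there are a distribution $\rho$ with margin exponent $\alpha$ and a constant $c_2$ such that, for all small $\lambda$,*
$$\mathcal D(\lambda)\ge\exp\big\{-c_2\sqrt{\log(1/\lambda)}\big\}.$$
*In particular, (2.1) fails for every $\beta>0$.*

**Corollary 2.6** (Online learning). *Suppose $\mathcal F(r)>0$, and let $\alpha>0$.*

*(I) If $\rho$ has margin exponent $\alpha$, then Algorithm 1 with $K=K_G$ and $\eta_{t+1}=t^{-2/3}/12$ satisfies $\mathbb E\,\mathcal A(f_T)\le\exp\{-c_3\sqrt{\log T}\}$ for some $c_3>0$ and all large $T$.*

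*(II) In the linear setting, for every pairwise kernel there is a distribution with margin exponent $\alpha$ on which the following holds. For every polynomially bounded step size sequence there is $c_4$ such that $\mathcal A(f_T)\ge\exp\{-c_4\sqrt{\log T}\}$ for all $T\ge2$ and every sample.*

**Discussions.** The obstruction comes from representing the predictor in a pairwise RKHS fixed in advance. Indeed, with margin $\gamma$, the $k$ one-versus-rest perceptrons make at most $k/\gamma^2$ mistakes in total. Stopping them at a uniformly random time up to $T$ gives a classifier $\hat y$, and the predictor $r(\hat y(x),\hat y(x'))$ has expected excess error at most $4k/(\gamma^2T)$. In contrast, Algorithm 1 with $\kappa\le1$ and $\eta_t\le1$ has $\|f_T\|_K\le T$. It therefore needs $\exp\{b_r\log^2(1/\gamma)\}$ iterations in the worst case to get below the constant error $\varepsilon_r$.

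The lower bounds are not special to the hinge loss. A convex $\phi\ge0$ with $\phi(0)>0=\inf_{t>0}\phi(t)$ satisfies $\phi(t)\ge\phi(0)(1-c_\phi t)_+$ for some $c_\phi>0$. Hence they extend, with changed constants, to the logistic, exponential and least squares losses $\phi(rf)$.

We next compare with work on pairwise approximation. The product form available for two classes is used in [1]. Zhou, Wang and Zhou [21] identified $f_\rho$ for similarity learning with the hinge loss and approximated it by structured neural networks. Lei and Shi [13] studied ranking with Gaussian kernels. The last two works give upper bounds in a fixed dimension. Our bounds are two-sided and free of the dimension, and the lower bounds apply to all kernels. The hard distribution in Theorem 2.3 lives in dimension $2k\lceil\gamma^{-7/4}\rceil$.

The closest mathematical results concern intersections of halfspaces. Newman's rational approximation [15] was used for such problems in [2, 11]. It was combined in [3] with the kernel $1/(2-G)$ of [16], and our upper bound builds on these ideas. For the conjunction of two halfspaces, Sherstov [17] proved that the use of rational approximation is optimal. Quasi-polynomial lower bounds for this conjunction were obtained for sign-rank in [4] and for correlational queries in [7]. The order $\log^2(1/\gamma)$ for a single conjunction should therefore be credited to those works.

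To our knowledge, the new points here are the formula for every sign matrix $r$, with matching bounds, and the resulting dichotomy for the approximation error under the product measure $\rho\times\rho$. Both bounds need more than the case of one conjunction, because a predictor may spend very different amounts of its norm on different labels. The quantity $\mathcal F$ is a variant of Harary's index of imbalance [9], which counts the edges of $\Gamma_a$.

## 3 Proofs

We prove the upper bound first, and then the lower bound in three steps.

Put $n=|\mathcal V|=2k$. Let $\mathcal S$ be the family of sets $S=\{i,j\}\subset\mathcal V$ formed by a row and a column with $r_S:=r(i,j)\ne0$. For $S\subseteq\mathcal V$, let $\sigma_S$ be the vector equal to $1$ on $S$ and $-1$ elsewhere, and let $O_S$ be the open orthant containing it. Products and exponentials of vectors are taken coordinatewise, and $z^A=\prod_{v\in A}z_v$. For a polynomial $P=\sum_mP_mu^m$, put
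$$|P|_1=\sum_m|P_m|,\qquad\|P\|=\sum_m2^{|m|}|P_m|.$$
Both norms are submultiplicative.

### 3.1 Constructing a predictor

The first lemma chooses the accuracy needed at each vertex. Its proof is an induction in the style of Dobrushin [8].

**Lemma 3.1.** *Consider a graph on a set $W$ with all degrees $d_v\ge1$. Let $\mathrm{ed}(A)$ be the number of edges inside $A\subseteq W$, and put*
$$\nu_v=\frac1{3d_v}\exp\Big(-\sum_{v'\sim v}\frac1{d_{v'}}\Big).$$
*Then $\sum_v\log(1/\nu_v)\le4\sum_v\log(1+d_v)$. Moreover, if $|z_v|\le\nu_v$ for all $v$, then*
$$Z(z):=\sum_{A\subseteq W}(-1)^{\mathrm{ed}(A)}z^A\ge(2/3)^{|W|}.$$

*Proof.* Exchanging the order of summation gives $\sum_v\log(1/\nu_v)=\sum_v\log(3ed_v)$. The first claim follows from $3ed\le(1+d)^4$.

Let $Z_U$ be the same sum over $A\subseteq U$. We prove two statements by induction on $|U|$, for all $z$ in the box. First, $Z_U(z)\ge(2/3)^{|U|}$. Second, reversing the sign of any $z_v$ multiplies $Z_U(z)$ by at most $e^{1/d_v}$. Both are clear for $U=\emptyset$, and the second is clear for $v\notin U$.

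For $v\in U$ we have
$$Z_U(z)=Z_{U\setminus\{v\}}(z)+z_vZ_{U\setminus\{v\}}(z'),$$
where $z'$ is $z$ with the signs reversed at the neighbors of $v$. By the induction hypothesis and the choice of $\nu_v$, the last term has modulus at most $Z_{U\setminus\{v\}}(z)/(3d_v)$. Both statements follow, since $(1+t/3)/(1-t/3)\le e^t$ for $0\le t\le1$. □

**Lemma 3.2.** *Let $0<\gamma\le1/2$ and $L=\log(1/\gamma)$. There is a polynomial $P$ on $\mathbb R^{\mathcal V}$ with $\|P\|\le\exp\{C'(\mathcal F(r)L^2+kL)\}$, where $C'$ is absolute, such that*
$$r_SP(u)\ge1\quad\text{whenever }S\in\mathcal S,\ u\in O_S\text{ and }\gamma\le|u_v|\le1\text{ for all }v.$$

*Proof.* Let $a$ attain $\mathcal F(r)$, and put
$$P_0(u)=\prod_{v:\,a_v=-1}(-u_v/\gamma).\tag{3.1}$$
For $S=\{i,j\}$ and $u$ as in the statement, $a_ia_jP_0(u)\ge1$.

Apply Lemma 3.1 to the set $W$ of non-isolated vertices of $\Gamma_a$. Let $l_0=\lceil\log_2(1/\gamma)\rceil$ and $m_v=\lceil\log(1/\nu_v)\rceil$. Following Newman [15], put
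$$p_v(t)=\prod_{l=0}^{l_0}(1+2^lt)^{m_v}.$$
For $t\in[\gamma,1]$, some $2^lt$ lies in $[1,2)$. Hence $p_v(t)\ge2$ and $|p_v(-t)|\le3^{-m_v}p_v(t)\le\nu_vp_v(t)$. Define
$$P_1(u)=\sum_{A\subseteq W}(-1)^{\mathrm{ed}(A)}\prod_{v\in A}p_v(u_v)\prod_{v\in W\setminus A}p_v(-u_v).$$
Put $S'=S\cap W$ and substitute $A=S'\triangle A'$. Modulo 2,
$$\mathrm{ed}(S'\triangle A')\equiv\mathrm{ed}(S')+\mathrm{ed}(A')+\sum_{v\in A'}|\{v'\in S':v'\sim v\}|.$$
It follows that
$$P_1(u)=(-1)^{\mathrm{ed}(S')}Z(z)\prod_{v\in W}p_v(|u_v|),\qquad z_v=\pm\frac{p_v(-|u_v|)}{p_v(|u_v|)}.$$
Here $(-1)^{\mathrm{ed}(S')}=a_ia_jr_S$, so Lemma 3.1 gives $a_ia_jr_SP_1(u)\ge1$. Thus $P=P_0P_1$ satisfies $r_SP(u)\ge1$.

Finally, $\|P_0\|\le(2/\gamma)^{2k}$ and $\|P_1\|\le2^{|W|}\prod_v2^{m_v(l_0+2)^2}$. Since $|W|\le\sum_vm_v\le8\mathcal F(r)$, the norm bound follows. □

To pass from polynomials to predictors, note that $K_G=\sum_{l,l'\ge0}2^{-l-l'-2}\,G^l\otimes G^{l'}$. A product of $l$ functions of $x$ and $l'$ functions of $x'$ from the unit ball of $\mathcal H_G$ has norm at most 1 in the RKHS of $G^l\otimes G^{l'}$. Its norm in $\mathcal H_{K_G}$ is therefore at most $2^{(l+l')/2+1}$. Hence
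$$f_P(x,x'):=P\big((g_i(x))_i,(g_j(x'))_j\big)\quad\text{satisfies}\quad\|f_P\|_{K_G}\le2\|P\|.\tag{3.2}$$
For samples with labels $i$ and $j$, the argument of $P$ lies almost surely in $O_{\{i,j\}}\cap[-1,1]^{\mathcal V}$.

### 3.2 From kernels to polynomials

For a large real number $\ell$, put
$$D=\lceil\ell^3\rceil,\qquad\mathcal T=\{l/(16D^2):l=1,\dots,8D^2\}.$$
Let $U=(U_v)_{v\in\mathcal V}$ have independent coordinates with the following law. With probability $1/2$, $U_v$ is uniform on $\mathcal T$. Otherwise $U_v=e^{s-2\ell}$, where $s$ has density proportional to $e^{-|s|}$ on $[-\ell,\ell]$. For large $\ell$ we have $e^{-3\ell}\le U_v\le1/2$.

The next lemma uses a standard Fourier argument for factorization norms (see [12]).

**Lemma 3.3.** *Fix $b>0$. Suppose that, along a sequence $\ell\to\infty$, there are pairwise kernels in the linear setting and numbers $\varepsilon_\ell\to0$ with the following property: every finitely supported $\rho$ with margin $e^{-4\ell}$ admits an $f$ with $\kappa\|f\|_K\le e^{b\ell^2}$ and $\mathcal A(f)\le\varepsilon_\ell$. Then there are polynomials $P=P_\ell$ such that*
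$$\deg P\le D,\qquad|P|_1\le e^{b\ell^2},\qquad\max_{S\in\mathcal S}\mathbb E\big(1-r_SP(\sigma_SU)\big)_+\to0.\tag{3.3}$$

*Proof.* Let $N=\lceil e^{7\ell}\rceil$. We work in $(\mathbb R^N)^{\mathcal V}$, with one block of coordinates for each vertex.

Let $u$ satisfy $e^{-3\ell}\le|u_v|\le1/2$ for all $v$. Let $\mathbb P_u$ be the law of independent signs $\xi=(\xi_v)_v\in(\{\pm1\}^N)^{\mathcal V}$ that have mean $u_v$ in block $v$. Let $\mathbb P'_u$ be this law conditioned on $|\bar\xi_v-u_v|\le|u_v|/2$ for all $v$, where $\bar\xi_v$ is the block average. The blocks remain independent under $\mathbb P'_u$. By Hoeffding's inequality, the two laws have total variation distance at most $2n\exp(-e^\ell/8)$.

For $\omega\in(\{\pm1\}^N)^{\mathcal V}$, define $\rho_\omega$ as follows. Choose a uniform vertex $v_0$, draw $U$, and draw $\xi$ from $\mathbb P'_u$ with $u=\sigma_{\{v_0\}}U$. The label is that of $v_0$. The input $x$ has blocks $\omega_v\xi_v/\sqrt{kN}$ at the $k$ vertices on the side of $v_0$, and zero blocks on the other side. Thus $\|x\|=1$.

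Let $g_l$ be the unit vector with blocks $\omega_v/\sqrt{2N}$ at the two vertices with label $l$. Then $\langle g_l,x\rangle=\bar\xi_v/\sqrt{2k}$, where $v$ is the vertex with label $l$ on the side of $v_0$. So $\rho_\omega$ has margin $e^{-3\ell}/(2\sqrt{2k})$, which exceeds $e^{-4\ell}$ for large $\ell$. Let $f_\omega$ be the function given by the hypothesis.

For a sign vector $\zeta$, let $\mathbf x(\zeta)\in X^2$ be the pair formed by the row part and the column part of $\zeta/\sqrt{kN}$. Put $\Phi(\zeta)=K_{\mathbf x(\zeta)}$ and, with $\omega$ uniform,
$$F(\xi)=\mathbb E_\omega f_\omega(\mathbf x(\omega\xi))=\mathbb E_\omega\langle f_\omega,\Phi(\omega\xi)\rangle_K.$$
The Fourier coefficients of $F$ on the cube are $\hat F(A)=\langle\hat f(A),\hat\Phi(A)\rangle_K$, where $\hat f(A)=\mathbb E_\omega\omega^Af_\omega$. The Cauchy–Schwarz inequality and Parseval's identity give $\sum_A|\hat F(A)|\le e^{b\ell^2}$.

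Therefore $u\mapsto\int F\,d\mathbb P_u$ is a polynomial whose norm $|\cdot|_1$ is at most $e^{b\ell^2}$. Let $P$ be its part of degree at most $D$. Uniformly over the above $u$,
$$\Big|P(u)-\int F\,d\mathbb P'_u\Big|\le e^{b\ell^2}\big(2^{-D}+4n\exp(-e^\ell/8)\big)\to0.$$

Let $S=\{i,j\}\in\mathcal S$. Two independent samples choose the vertices $i$ and $j$, in this order, with probability $n^{-2}$. Conditionally on this event, their inputs have the law of $\mathbf x(\omega\xi)$ with $\xi\sim\mathbb P'_{\sigma_SU}$. By (2.3) and Jensen's inequality,
$$\mathbb E\Big(1-r_S\int F\,d\mathbb P'_{\sigma_SU}\Big)_+\le n^2\varepsilon_\ell.$$
This proves (3.3). □

### 3.3 From polynomials to robust representations

For $W\subseteq\mathcal V$ and a function $q:2^W\to\mathbb R$, define the multi-affine polynomials
$$Q_S(z)=\sum_{A\subseteq W}q(S\triangle A)\,z^A,\qquad S\subseteq W.$$
Given $\nu\in(0,1)^{\mathcal V}$, we call $q$ a *$\nu$-representation of $r$ on $W$* if
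$$r_SQ_S(z)>0\quad\text{for all }S\in\mathcal S\text{ with }S\subseteq W\text{ and all }z\in\prod_{v\in W}[-\nu_v,\nu_v].$$
A representation restricts to one on every subset of $W$, as is seen by setting the other variables to zero.

The following proposition converts the single bound on $|P|_1$ into a budget shared by the vertices.

**Proposition 3.4.** *Let $r\not\equiv0$, $b>0$ and $0<p<1$. Suppose that (3.3) holds along a sequence $\ell\to\infty$. Then there are a fixed vector $\nu\in(0,1)^{\mathcal V}$ and a random set $W\subseteq\mathcal V$ such that*
$$\sum_v\log(1/\nu_v)\le90\,b/p,\qquad\Pr(v\notin W)\le p\quad\text{for all }v,$$
*and $r$ has a $\nu$-representation on every value of $W$ that has positive probability.*

*Proof.* Throughout, $\ell$ is large. We locate scales at which the coefficients of $P$ have Gaussian decay, pass to a limit there, and integrate the limit against a lognormal law.

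*Step 1: choosing the budget.* Consider two kinds of linear functionals on univariate polynomials $\varphi=\sum_{m\le D}\varphi_mu^m$.

- A *coefficient test* is $\varphi\mapsto\varphi_me^{m(s-2\ell)}$, with $0\le m\le D$ and $|s|\le\ell$. Its cost is $s^2/2$.
- A *point test* is $\varphi\mapsto2\varphi(-t)$, with $t\in\mathcal T$. Its cost is $\ell^2/8$.

A family $\psi=(\psi_v)_v$ of tests acts on $P$ by the tensor product. For $\delta\in[0,\infty)^{\mathcal V}$, put
$$\Psi(\delta)=\max_\psi\Big\{\log|\psi(P)|-\sum_v\delta_v\operatorname{cost}(\psi_v)\Big\}.$$
We claim that
$$-(n+1)\log2\le\Psi(\delta)\le b\ell^2+n\log2.\tag{3.4}$$
The upper bound follows from $|\psi(P)|\le2^n|P|_1$. For the lower bound, the event that $U_v\le e^{-2\ell-1}$ for all $v$ has probability bounded away from zero. By (3.3), $|P(u)|\ge1/2$ at some $u$ with all $|u_v|\le e^{-2\ell-1}$. Since $\sum_{m\ge0}e^{-m}<2$, some family of coefficient tests with all $s_v=0$ has $|\psi(P)|\ge2^{-n-1}$. This proves (3.4).

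Put $\delta_0=b/n$. Let $\delta=\delta^{(\ell)}$ minimize the convex function $\Psi(\delta)+\frac{p\ell^2}8\sum_v\delta_v$ over $[\delta_0,\infty)^{\mathcal V}$. Comparing with the constant vector $\delta_0$ and using (3.4), we get
$$\sum_v\delta_v\le9b/p+o(1).\tag{3.5}$$

The maximum defining $\Psi$ may be restricted to the compact set of families with $|\psi(P)|\ge2^{-n-1}$. For a maximum of a compact continuous family of affine functions, the subdifferential is the convex hull of the gradients of the maximizers [10, Section D.4.4]. At the minimizer $\delta$, the objective has a subgradient with nonnegative coordinates. Hence there is a probability distribution on the maximizers $\psi$ with
$$\mathbb E\operatorname{cost}(\psi_v)\le p\ell^2/8\quad\text{for all }v.$$
Let $W$ be the set of vertices at which $\psi_v$ is a coefficient test. Then $\Pr(v\notin W)\le p$.

Pass to a subsequence along which $\delta^{(\ell)}$ and the law of $W$ converge. We take the limiting law, and we set $\nu_v=e^{-\pi^2\delta_v}$ with the limiting $\delta$. By (3.5), the two bounds in the statement hold. Now fix a set $W$ of positive limiting probability and, for each large $\ell$, a maximizer $\psi$ that gives this set. We may assume that $W$ contains a member of $\mathcal S$.

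*Step 2: Gaussian decay.* Markov's polynomial inequality on $[-1/2,0]$ reads $\|\varphi'\|_\infty\le4D^2\|\varphi\|_\infty$. It gives $\|\varphi\|_\infty\le\frac43\max_{t\in\mathcal T}|\varphi(-t)|$ and $|\varphi_m|\le(4D^2)^m\|\varphi\|_\infty$. Since $4D^2\le e^\ell$, every coefficient test has modulus at most $\frac43\max_{t\in\mathcal T}|\varphi(-t)|$.

A coefficient test with $|s|\ge\ell/2$ can therefore be replaced by a point test with a strictly larger value and no larger cost. Hence the parameters $(m_v,s_v)$ of our maximizer satisfy $|s_v|<\ell/2$ for $v\in W$.

Let $t_v$, for $v\notin W$, be the points used by the other tests. Define $\tilde P(u)$, for $u\in\mathbb R^W$, by evaluating $P$ at $e^{s_v-2\ell}u_v$ for $v\in W$ and at $-t_v$ for $v\notin W$. Let $M$ be the modulus of the coefficient of $u^m$ in $\tilde P$. Then $|\psi(P)|=2^{n-|W|}M$, and (3.4) gives
$$M\ge2^{-2n-1}\exp\Big\{\frac{\delta_0}2\sum_{v\in W}s_v^2+\frac{\delta_0\ell^2}8(n-|W|)\Big\}.\tag{3.6}$$

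Along a subsequence, the parity $\iota\in\{0,1\}^W$ of $m$ is constant. Write
$$\Theta_\ell(u)=M^{-1}u^{\iota-m}\tilde P(u)=\sum_{h\in\mathbb Z^W}c_h^{(\ell)}u^{h+\iota},\qquad|c_0^{(\ell)}|=1.$$
Compare $\psi$ with the family that has parameters $(m+h,s+\zeta)$ on $W$, where $|\zeta_v|\le\ell/2$. Maximality yields
$$|c_h^{(\ell)}|\le\prod_{v\in W}\exp\big\{-h_v\zeta_v-(m_v-\delta_v^{(\ell)}s_v)\zeta_v+\delta_v^{(\ell)}\zeta_v^2/2\big\}.$$
If $m+h$ is outside the permitted range, this holds because the coefficient is zero. Taking $h=0$ and small $\zeta$ shows that $m_v=\delta_v^{(\ell)}s_v$. Thus
$$|c_h^{(\ell)}|\le\prod_{v\in W}\exp\big\{-h_v\zeta_v+\delta_v^{(\ell)}\zeta_v^2/2\big\}.\tag{3.7}$$

For every fixed $R$, the choice $\zeta_v=R\operatorname{sign}h_v$ bounds the coefficients by $C_Re^{-R\sum_v|h_v|}$ once $\ell\ge2R$. Along a further subsequence, $\Theta_\ell$ therefore converges locally uniformly on $(\mathbb C\setminus\{0\})^W$ to a Laurent series $\Theta=\sum_hc_hu^{h+\iota}$. Taking $\zeta_v=h_v/\delta_v$ in (3.7), we get
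$$|c_0|=1,\qquad|c_h|\le\exp\Big\{-\sum_{v\in W}\frac{h_v^2}{2\delta_v}\Big\}.\tag{3.8}$$

*Step 3: the signs of the limit.* Let $S\in\mathcal S$ with $S\subseteq W$, and fix $R>0$. In (3.3), keep only the outcomes with $U_v=t_v$ for $v\notin W$, and with $U_v=e^{s_v+\zeta_v-2\ell}$, $|\zeta_v|\le R$, for $v\in W$. All coordinates of $m-\iota$ are even. So the expectation in (3.3) is at least
$$M(16D^2)^{|W|-n}\prod_{v\in W}\frac{e^{-|s_v|-R-Rm_v}}4\int_{[-R,R]^W}\big(-r_S\Theta_\ell(\sigma_Se^\zeta)\big)_+\,d\zeta.$$

The factor in front of the integral is bounded away from zero as $\ell\to\infty$. Indeed, $m_v=\delta_v^{(\ell)}s_v$ with $\delta_v^{(\ell)}$ bounded, so the quadratic terms in (3.6) dominate the linear ones up to a constant. Also $e^{\delta_0\ell^2/8}\ge16D^2$.

Hence the integral tends to zero. As $R$ is arbitrary, $r_S\Theta\ge0$ on the orthant $O_S$ of $\mathbb R^W$. The function $\Theta$ is analytic and nonzero on a connected domain, so it does not vanish identically on this orthant.

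*Step 4: integration.* We use the oscillation behind Stieltjes' example of an indeterminate moment problem [19]. Let $\zeta_v$, for $v\in W$, be independent centered Gaussian variables with variances $1/(2\delta_v)$. Put $\chi_v=\nu_v^{-1}\cos(2\pi\delta_v\zeta_v)$. For every integer $h$,
$$\mathbb E\big[e^{h\zeta_v}\chi_v\big]=\nu_v^{-1}\operatorname{Re}\exp\Big\{\frac{(h+2\pi\mathrm i\delta_v)^2}{4\delta_v}\Big\}=(-1)^h\,\mathbb E\,e^{h\zeta_v}.$$
So multiplication by $\chi_v$ has the same effect on all moments as a change of sign of the $v$-th variable.

Define $q(S)=\mathbb E\,\Theta(\sigma_Se^\zeta)$ for $S\subseteq W$. By (3.8), the series may be integrated term by term. Therefore $q(S\triangle A)=\mathbb E[\Theta(\sigma_Se^\zeta)\chi^A]$, and
$$Q_S(z)=\mathbb E\Big[\Theta(\sigma_Se^\zeta)\prod_{v\in W}(1+z_v\chi_v)\Big].$$
For $|z_v|\le\nu_v$, the product is positive almost surely. By Step 3, $q$ is a $\nu$-representation. □

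### 3.4 Bounding the frustration

We now derive two constraints on the noise levels of a representation.

**Lemma 3.5.** *If $r$ has a $\nu$-representation on $W$ and $\sum_{v\in W}\log(1/\nu_v)\le1$, then the submatrix indexed by $W$ agrees on its support with a sign matrix of rank one.*

*Proof.* We may assume that the submatrix is nonzero, so that $q\not\equiv0$. Choose $\sigma\in\{\pm1\}^W$ maximizing $|Q_\emptyset(\sigma)|$; this maximum is positive. At every sign vector $\sigma'$ we have $Q_S(\sigma')=\sigma'^SQ_\emptyset(\sigma')$.

Let $\sigma'$ have independent coordinates with means $\nu_v\sigma_v$. Then $Q_S(\nu\sigma)=\mathbb E\,Q_S(\sigma')$, and
$$\Pr(\sigma'=\sigma)=\prod_v\frac{1+\nu_v}2\ge\prod_v\sqrt{\nu_v}>\frac12.$$
Hence $Q_S(\nu\sigma)$ has the sign of $Q_S(\sigma)$. This gives $r(i,j)=\sigma_i\sigma_j\operatorname{sign}Q_\emptyset(\sigma)$ whenever $r(i,j)\ne0$. □

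**Lemma 3.6.** *Let $W$ consist of two rows $i,i'$ and a nonempty set $J$ of columns on which these rows have no zeros. Put $J_\pm=\{j\in J:r(i,j)r(i',j)=\pm1\}$. If $r$ has a $\nu$-representation on $W$, then*
$$\min_\pm\sum_{j\in J_\pm}\nu_j^8\le6+32\log\frac1{\nu_i\nu_{i'}}.$$
*The same holds with rows and columns exchanged.*

*Proof.* Let $S\in\mathcal S$ be contained in $W$, and let $z$ be a point of the box that vanishes on $A$. Replacing $z_v$ by $\sigma_v\nu_v$ for $v\in A$, with $\sigma_v=\pm1$, turns $Q_S(z)$ into $\sum_{A'\subseteq A}\sigma^{A'}\nu^{A'}Q_{S\triangle A'}(z)$. This function of $\sigma$ has constant sign, so the modulus of its mean dominates its Fourier coefficients. Thus
$$\nu^A|Q_{S\triangle A}(z)|\le|Q_S(z)|.\tag{3.9}$$

Let $o\in J$ maximize $\nu_o$. We consider points $z$ of the box that vanish at $i$, $i'$ and $o$. For $A\subseteq J$, write $R_A=Q_{\{i\}\cup A}(z)$ and $R'_A=Q_{\{i'\}\cup A}(z)$. Put
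$$M_\pm=R_o\pm\tfrac{\nu_o}2R_\emptyset,\qquad M'_\pm=R'_o\pm\tfrac{\nu_o}2R'_\emptyset,\qquad H(z)=\frac{|M_+M_-M'_+M'_-|^{1/4}}{|R_o|}.$$
The numbers $M_\pm$ and $M'_\pm$ are values of $Q_{\{i,o\}}$ and $Q_{\{i',o\}}$ in the box, so their signs do not depend on $z$. By (3.9), $M_+M_-/R_o^2$ lies in $[3/4,1]$, and the same holds with primes. Also $|R'_o/R_o|$ lies between $\nu_i\nu_{i'}$ and its reciprocal. Hence $\log H$ stays in an interval of length
$$\log\frac1{\nu_i\nu_{i'}}+\log\frac2{\sqrt3}.\tag{3.10}$$

We show that $H$ can be decreased one column at a time. Suppose that $j\in J\setminus\{o\}$ satisfies $z_j=0$ and
$$r(i,j)\,r(i',j)\,R_\emptyset R'_\emptyset\le0.\tag{3.11}$$
Setting $z_j=\sigma\nu_j$, with $\sigma=\pm1$, multiplies $M_\pm$ by $1+\sigma\theta_\pm$ and $M'_\pm$ by $1+\sigma\theta'_\pm$. Here $\theta_\pm M_\pm=\nu_j(R_{\{o,j\}}\pm\frac{\nu_o}2R_j)$, and likewise with primes. The four numbers $\theta_\pm,\theta'_\pm$ lie in $(-1,1)$ because the signs are preserved.

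Let $\Delta$ be the length and $\bar\theta$ the midpoint of the smallest interval containing these four numbers. From $\nu_o\nu_jR_j=\theta_+M_+-\theta_-M_-$ we get
$$|\nu_o\nu_jR_j-\nu_o\bar\theta R_\emptyset|\le\tfrac\Delta2\big(|M_+|+|M_-|\big)=\Delta|R_o|.$$
On the other hand, (3.9) gives $\nu_o\nu_j|R_j|\ge\nu_o^2\nu_j^2|R_o|\ge\nu_j^4|R_o|$. If $\Delta<\nu_j^4$, then $\bar\theta R_\emptyset$ has the sign $r(i,j)$ of $R_j$. In the same way, $\bar\theta R'_\emptyset$ has the sign $r(i',j)$. This contradicts (3.11), so $\Delta\ge\nu_j^4$.

Let $\theta_1,\theta_2$ be the two extreme values, and let $\sigma$ be uniform. Then
$$\mathbb E\sqrt{(1+\sigma\theta_1)(1+\sigma\theta_2)}=1-\tfrac12\,\mathbb E\big(\sqrt{1+\sigma\theta_1}-\sqrt{1+\sigma\theta_2}\big)^2\le1-\frac{\Delta^2}{16}.$$
The same expectation for the other two values is at most 1. By the Cauchy–Schwarz inequality, the mean of the new numerator of $H$ is at most $e^{-\nu_j^8/32}$ times the old numerator. The mean of the new denominator equals the old denominator. So one choice of $\sigma$ decreases $\log H$ by at least $\nu_j^8/32$.

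Start from $z=0$. As long as both $J_+\setminus\{o\}$ and $J_-\setminus\{o\}$ contain an unused column, some unused column satisfies (3.11). We may therefore continue until one of these two sets is exhausted. The total decrease of $\log H$ is at most (3.10). Since $\nu_o^8+32\log(2/\sqrt3)<6$, the lemma follows. □

The next lemma shows that these two kinds of constraints control $\mathcal F$.

**Lemma 3.7.** *Let $r'$ be an $m\times m$ sign matrix whose rows and columns carry numbers $\tau_v\ge0$. Put $w_v=e^{-\tau_v}$ and $B=\sum_v\tau_v$. Call $v$ light if $\tau_v\le1$, and heavy otherwise. For two sign vectors indexed by the same side, let $\operatorname{dist}$ be the smaller of the $w$-weights of the set where they agree and the set where they disagree. Suppose that*

*(a) every $2\times2$ submatrix with four light vertices has rank one;*

*(b) $\operatorname{dist}(v,v')\le12(1+\tau_v+\tau_{v'})$ for any two rows, and for any two columns.*

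*Then $\mathcal F(r')\le10^5B$.*

*Proof.* If $B\le1$, then (a) shows that $r'$ has rank one. So assume $B>1$.

Choose $a$ to minimize the sum of $w_iw_j$ over the edges of $\Gamma_a$. Replace $r'(i,j)$ by $a_ia_jr'(i,j)$; this changes neither the hypotheses nor $\mathcal F$. Let $d_v$ be the degrees of $\Gamma_a$, and put $\bar d_v=\sum_{v'\sim v}w_{v'}$. Since $1+d_v\le(1+w_vd_v)/w_v$,
$$\mathcal F(r')\le\sum_v(\tau_v+w_vd_v)=B+\sum_v\bar d_v.\tag{3.12}$$

Minimality with respect to the sign of row $i$ gives $\bar d_i=\operatorname{dist}(i,\mathbf 1)$, where $\mathbf 1$ is the vector of ones. Let $i_0$ be a row with the least $\tau$. A competing choice of signs makes row $i_0$ equal to $\mathbf 1$ and then chooses each row sign optimally. Hence
$$\sum_iw_i\bar d_i\le\sum_iw_i\operatorname{dist}(i,i_0)\le\sum_iw_i(12+24\tau_i).$$
The weights decrease with $\tau$, so the $w$-weighted mean of $\tau_i$ over the rows is at most $B/m$. Some row $i_1$ therefore satisfies $\bar d_{i_1}+12\tau_{i_1}\le12+36B/m$.

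The function $\operatorname{dist}$ satisfies the triangle inequality, so $\bar d_i\le\operatorname{dist}(i,i_1)+\bar d_{i_1}$. Using (b), and arguing in the same way for columns, we obtain
$$\bar d_v\le36\,(1+\tau_v+B/m)\quad\text{for all }v.\tag{3.13}$$
If $m\le1000B$, then $\sum_v\bar d_v\le36(2m+3B)$, and (3.12) proves the lemma.

Suppose $m>1000B$. There are at most $B$ heavy vertices, so each side has more than 999 light vertices. By (3.13), a light vertex has at most $108e<300$ light neighbors.

We claim that no edge joins a light row $i$ to a light column $j$. Otherwise, choose a light row $i'$ that is not adjacent to $j$. Then choose a light column $j'$ adjacent to neither $i$ nor $i'$. The resulting $2\times2$ submatrix has exactly one negative entry, contrary to (a).

By (3.13), the sum of $\bar d_v$ over the heavy vertices is at most $108B$. Each edge with a light endpoint contributes at least $1/e$ to that sum, and at most 1 to the sum over the light vertices. Thus $\sum_v\bar d_v\le108(1+e)B$, and (3.12) again proves the lemma. □

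### 3.5 Proofs of the main results

*Proof of Theorem 2.3.* Part (I) follows from Lemma 3.2, (3.2) and (2.3).

For Part (II), take $c=10^{-11}$ and $b=16b_r$. Suppose that no $\varepsilon_r,\gamma_r$ have the stated property. Writing $\gamma=e^{-4\ell}$, we obtain a sequence that satisfies the hypothesis of Lemma 3.3. So Proposition 3.4 applies for every $p$.

First suppose $b_r=c/k$, and take $p=1/(4k)$. Then $W=\mathcal V$ with probability at least $1/2$, and $\sum_v\log(1/\nu_v)\le360kb<1$. Lemma 3.5 gives $\mathcal F(r)=0$, a contradiction.

Now suppose $b_r=c\mathcal F_0(r)$. Let $r'$ be a square submatrix without zeros that attains $\mathcal F_0(r)$. Take $p=1/10$ and $\tau_v=8\log(1/\nu_v)$, so that $w_v=\nu_v^8$ and $B\le7200b$. We verify the hypotheses of Lemma 3.7 for $r'$.

Any four vertices lie in $W$ with probability at least $3/5$. If they are light, Lemma 3.5 applies to them. This gives (a).

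For (b), fix two rows of $r'$, and split the columns of $r'$ into $J_+$ and $J_-$ as in Lemma 3.6. Both rows lie in $W$ with probability at least $4/5$. By Markov's inequality, each of $J_\pm$ has more than half of its weight outside $W$ with probability at most $1/5$. So, with positive probability, $W$ contains both rows and at least half of the weight of each of $J_\pm$. Lemma 3.6 then yields
$$\operatorname{dist}(i,i')\le12+8(\tau_i+\tau_{i'}).$$
Columns are treated in the same way, and (b) follows.

Lemma 3.7 now gives $\mathcal F_0(r)\le10^5\cdot7200\cdot16c\,\mathcal F_0(r)<\mathcal F_0(r)$, a contradiction. □

Corollary 2.4 follows from Theorem 2.3 and the computations in the appendix.

*Proof of Theorem 2.5.* (I) Let $0<\gamma\le1/2$ and $L=\log(1/\gamma)$. With probability at least $1-2c_\alpha\gamma^\alpha$, all coordinates of the argument $u$ in (3.2) have modulus at least $\gamma$.

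If $\mathcal F(r)=0$, the polynomial $P_0$ of (3.1) has the sign $r_S$ on the whole orthant $O_S$. Hence
$$\mathcal D(\lambda)\le2c_\alpha\gamma^\alpha+4\lambda(2/\gamma)^{4k},$$
and we take $\gamma=\lambda^{1/(\alpha+4k)}$.

For general $r$ we must also control the loss near the class boundaries. Let $P$ be given by Lemma 3.2 for the margin $\gamma^{n+1}$, so that $\|P\|\le e^{C_rL^2}$ with $C_r$ depending only on $r$. Put $M=\lceil C_rL\rceil$ and
$$P^*(u)=P(u)\prod_v(u_v/\gamma)^{2M}.$$
Let $u\in O_S\cap[-1,1]^{\mathcal V}$ with $S\in\mathcal S$.

- If all $|u_v|\ge\gamma$, then $r_SP^*(u)\ge1$.
- If all $|u_v|\ge\gamma^{n+1}$, then $r_SP^*(u)\ge0$.
- Otherwise $|P^*(u)|\le\|P\|\gamma^{2M}\le1$.

Thus $\mathcal A(f_{P^*})\le4c_\alpha\gamma^\alpha$. Also $\|P^*\|\le\|P\|(2/\gamma)^{2Mn}$. By (3.2), for some $C'_r>0$,
$$\mathcal D(\lambda)\le4c_\alpha e^{-\alpha L}+\lambda e^{C'_rL^2}.$$
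Taking $L^2=\log(1/\lambda)/(2C'_r)$ proves (I).

(II) Decompose $\ell^2(\mathbb N)$ into orthogonal infinite-dimensional subspaces $E_j$, $j\ge j_0$, where $j_0\ge1$ and $2^{-j_0}\le\gamma_r$. Apply Theorem 2.3 (II) to the restriction of $K$ to pairs from the unit ball of $E_j$. We obtain a distribution $\rho_j$ with margin $2^{-j}$ and separating vectors $g_l^{(j)}\in E_j$. Put
$$\rho=\sum_jp_j\rho_j,\qquad g_l=\sum_j2^{-j}g_l^{(j)},$$
where the probabilities $p_j$ are proportional to $4^{-\alpha j}$. Then $\|g_l\|\le1$, and these vectors separate $\rho_j$ with margin $4^{-j}$. So $\rho$ has margin exponent $\alpha$.

Restriction increases neither the RKHS norm nor $\kappa$. By (2.3), we therefore have $\mathcal A(f)\ge p_j^2\varepsilon_r$ whenever $\kappa\|f\|_K\le\exp\{b_rj^2\log^22\}$. Choosing the least such $j$ gives a constant $C''$ with
$$\mathcal A(f)\ge\exp\big\{-C''\sqrt{\log(e+\|f\|_K)}\big\},\qquad\forall f\in\mathcal H_K.\tag{3.14}$$
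If $\|f\|_K\le\lambda^{-1/2}$, we use (3.14). Otherwise $\lambda\|f\|_K^2>1$. This proves (II). □

*Proof of Corollary 2.6.* Part (I) follows from (2.2) and Theorem 2.5 (I). Part (II) follows from (3.14), because $\|f_T\|_K\le\kappa\sum_{t<T}\eta_t$. □

## 4 Conclusion

For separable classes and the hinge loss, the worst-case cost of passing from classification to kernel pairwise learning can be read off from the reducing function. It is polynomial exactly when $r$ has rank one on its support. For every other sign matrix, its logarithm is of order $\mathcal F(r)\log^2(1/\gamma)$, and a single explicit kernel attains this order for all of them. For similarity learning and ranking with at least three classes, polynomial decay of the approximation error is thus an additional assumption that no fixed bounded kernel can secure.

The results have some limits. They are worst-case statements in unrestricted dimension, and do not characterize $\mathcal D(\lambda)$ for an individual distribution. The upper bounds assume noise-free labels. The numbers $\varepsilon_r$ and $\gamma_r$ come from a compactness argument and are not explicit. It also remains open whether $\mathcal F_0$ can be replaced by $\mathcal F$ in Theorem 2.3 for an arbitrary pattern of zeros.

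## A Appendix for Proving Corollary 2.4

For $k=2$, both reducing functions agree on their supports with a sign matrix of rank one. Let $k\ge3$.

For similarity learning, take $a=1$ on the rows and $a=-1$ on the columns. Then $\Gamma_a$ is a perfect matching. Conversely, no two rows of $r$ are proportional, and no two columns are. Every $\Gamma_a$ therefore has at most one isolated vertex on each side. Hence
$$2(k-1)\log2\le\mathcal F_0(r)=\mathcal F(r)\le2k\log2.$$

For ranking, $\mathcal F(r)\le2k\log(1+k)$ because all degrees are at most $k$. The product of the six off-diagonal entries with labels in $\{1,2,3\}$ equals $-1$. This product is unchanged when the signs of rows and columns are switched, so $\mathcal F(r)>0$. This settles the case $k=3$.

For $k\ge4$, put $m=\lfloor k/2\rfloor$ and $h=\lfloor k/4\rfloor$. The rows $2,4,\dots,2m$ and the columns $1,3,\dots,2m-1$ form a sign matrix whose $(i,j)$ entry is $1$ exactly when $j\le i$. For $1\le i\le h$, its rows $i$ and $i+h$ disagree in $h$ columns and agree in at least $h$ columns. Thus $d_i(a)+d_{i+h}(a)\ge h$ for every $a$. Summing over these $h$ disjoint pairs of rows gives
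$$\mathcal F_0(r)\ge h\log(1+h),$$
which is of order $k\log k$.
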